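# In-context Learning for Mixture of Linear Regressions: Minimax Prediction without Separation or Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a transformer can predict in context from $n$ examples of a $d$-dimensional mixture of $K$ linear regressions, with noise level $\vartheta$ and regression vectors of norm at most $R$. For every fixed $K\ge2$, we show that the minimax prediction error is of order $\min\{R,\ \vartheta\sqrt{d/n}+R/\sqrt n+Rd/n\}$. An attention-only transformer with four heads, width linear in $d$ and polylogarithmic depth attains this rate. It needs no signal-to-noise ratio (SNR) condition, no lower bound on the mixing weights and no initial estimate. When no weight is too small, the last term disappears and the first becomes $C\vartheta\sqrt{Kd/n}$ with an absolute constant $C$. We prove that this dependence on $K$ is optimal up to a factor $\sqrt{\log K}$.

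## 1 Introduction

We study in-context learning (ICL) for the mixture of regression (MoR) model. A prompt contains $n$ independent pairs with $y_i=x_i^\top\beta_i+v_i$, where $\beta_i$ equals one of $K$ unknown vectors $\beta_k^*$ with unknown probabilities $\pi_k^*$. Under squared loss, the best prediction at a query $x_{n+1}$ is $x_{n+1}^\top\beta^{\mathsf{OR}}$, where $\beta^{\mathsf{OR}}=\sum_k\pi_k^*\beta_k^*$. We ask how closely one transformer can match this prediction on all mixtures at once.

Jin, Balasubramanian and Lai (2024, Theorem 3.1) construct a four-head transformer that runs gradient Expectation-Maximization (EM). Write $\pi_{\min}=\min_k\pi_k^*$ and $\rho_\pi=\max_k\pi_k^*/\pi_{\min}$. Their error bound, with probability $1-9\delta$, is of order

$$\sqrt{\log(d/\delta)}\left(\sqrt{\frac{dK\rho_\pi^2}{n}}\log\frac{nK^2}{\delta}+\sqrt{\frac{dK\log(K^2/\delta)}{n\pi_{\min}}}\right).\tag{1}$$

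It requires the SNR condition $\min_{j\ne k}\|\beta_j^*-\beta_k^*\|\ge C\vartheta K\rho_\pi\log(K\rho_\pi)$ and a prompt of length $n\gtrsim d/\pi_{\min}$. The proof uses the local analysis of Kwon and Caramanis (2020), so it also needs a starting point near the true parameters.

Bound (1) does not display its dependence on $\vartheta$ and $R$. If both are treated as constants, one attention layer already achieves it (Proposition 3.1). That layer has error of order $(R+\vartheta)\sqrt{d/n}$, because it treats the differences between components as noise. Modelling the mixture should allow $R+\vartheta$ to be replaced by $\vartheta$. We determine how far this is possible when components may be arbitrarily close or rare. Our **contributions** are as follows.

- Theorem 3.1(a) gives a transformer with error $\vartheta\sqrt{d/n}+R/\sqrt n+Rd/n$ on every mixture, for fixed $K$. There is no logarithmic factor in $n$ or $d$, and the weights do not depend on the mixture.
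- Theorem 3.1(b,c) shows that the same transformer does better when every component is observed often enough. The leading term is then $C\vartheta\sqrt{Kd/n}$, with no factor $\rho_\pi$ and still no separation.
- Theorem 4.1 shows that no predictor can avoid any of the three terms. Theorem 4.2 shows that the factor $\sqrt K$ is necessary up to $\sqrt{\log K}$.

### 1.1 Related works

**Transformers and algorithms:** Pathak et al. (2023) represent the Bayes predictor for a mixture with known components. Von Oswald et al. (2023) and Bai et al. (2023) implement gradient descent by attention, and Giannou et al. (2023) implement general programs. He et al. (2025) and Chen, Wu and Fang (2025) implement spectral methods and EM for Gaussian mixtures. We follow this constructive approach. The estimator we implement, and its analysis, are the new part.

**Learning mixtures of regressions:** Li and Liang (2018) find components one at a time and remove the examples they explain. Chen, Li and Song (2020) use Fourier moments of residuals, and Diakonikolas and Kane (2020) shrink a radius around a list of candidates. Cao, Qi and Wang (2026) learn the joint law in total variation with polynomially many samples and operations, without separation. They also halve distances using bounded weights on the residuals, and prune each candidate at its own radius. Our first stage shares this outline. Their cost is polynomial in $K$, which ours is not, but it is a large polynomial in $d$ and the inverse accuracy. Our rate requires reaching components that appear in only $O(d)$ examples.

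**Estimation without separation:** Doss et al. (2023) obtain sharp rates for Gaussian location mixtures with fixed $K$. For that model, He and Cheng (2026) enlarge a spectral subspace by vector-valued moments so that the remaining bias is quadratic. Our second stage uses this idea. To keep its variance proportional to $K\vartheta^2$, we prove an interpolation lemma based on inequalities of Vybíral (2020) and Nazarov (1994).

## 2 Preliminaries

**Mixture of regression model:** The pairs $(x_i,y_i)$, $i\le n+1$, are independent copies of $(x,y)$, where

$$y=x^\top\beta+v,\qquad x\sim\mathcal N(0,I_d),\qquad v\sim\mathcal N(0,\vartheta^2),\qquad \mathbb P(\beta=\beta_k^*)=\pi_k^*>0,$$

and $x,v,\beta$ are independent. The class $\mathcal M(K,R,\vartheta)$ consists of all such laws with at most $K$ components and $\max_k\|\beta_k^*\|\le R$.

**Transformer architecture:** We use the architecture of Jin et al. (2024), with $\sigma(t)=\max(t,0)$.

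**Definition 2.1.** An attention layer with $M$ heads maps tokens $h_1,\dots,h_{n+1}\in\mathbb R^D$ to

$$\tilde h_i=h_i+\frac1{n+1}\sum_{m=1}^M\sum_{j=1}^{n+1}\sigma\big(\langle Q_mh_i,K_mh_j\rangle\big)V_mh_j,$$

where $Q_m,K_m,V_m\in\mathbb R^{D\times D}$. An attention-only transformer is a composition of $L$ such layers.

The input tokens are $h_i=[x_i;\,t_iy_i;\,\mathbf 0;\,1;\,t_i]$ with $t_i=1\{i\le n\}$. There is no positional encoding. The prediction $\hat y_{n+1}$ is coordinate $d+1$ of the last output token.

**Notation:** Norms are Euclidean for vectors and spectral for matrices. $P_E$ is the orthogonal projector onto a subspace $E$. The letters $c,C$ denote positive absolute constants, and $C_K$ depends only on $K$. Their values may change between occurrences.

**Evaluation:** The prediction error is $\Delta_y=|\hat y_{n+1}-x_{n+1}^\top\beta^{\mathsf{OR}}|$. We fix $\delta\in(0,1/2)$ and put $\iota=\log(e/\delta)$.

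## 3 Existence of a minimax transformer for MoR

**Theorem 3.1.** *Let $R>0$, $\vartheta\ge0$ and $n\ge d+\iota$. There is an attention-only transformer with*

$$M\le4,\qquad D\le C_Kd,\qquad L\le C_K\log(2d)\log^2(n/\delta),$$

*whose weights depend only on $(n,d,K,R,\vartheta,\delta)$, such that for every mixture in $\mathcal M(K,R,\vartheta)$ the following hold with probability at least $1-\delta$.*

*(a) With no further condition,*

$$\Delta_y\le C_K\sqrt\iota\left(\vartheta\sqrt{\frac{d+\iota}{n}}+R\sqrt{\frac\iota n}+\frac{Rd}{n}\right).$$

*(b) If $n\ge C_K(d+\iota)\log(2d)/\pi_{\min}$, the term $Rd/n$ can be omitted.*

*(c) If in addition $n\ge C_K(d+\iota)/\pi_{\min}^2$, then*

$$\Delta_y\le\sqrt\iota\left(C\vartheta\sqrt{\frac{K(d+\iota)}{n}}+C_KR\sqrt{\frac\iota n}\right).$$

*(d) In all cases, $\Delta_y\le C(R+\vartheta)\sqrt{\iota(d+\iota)/n}$.*

Part (d) implies (1) for bounded $R$ and $\vartheta$, uniformly in $K$. Parts (a)–(c) give the gain from the mixture structure. For example, if $\vartheta=0$ and $n=d^2$, part (a) gives error of order $R/d$, while part (d) gives $R/\sqrt d$. Part (d) alone needs only the familiar layer that performs one gradient step (von Oswald et al., 2023).

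**Proposition 3.1.** *If $n\ge d+\iota$, one layer with two heads satisfies the bound in (d) with probability at least $1-\delta$.*

The transformer in Theorem 3.1 has two stages. The first maintains at most $K$ centers and moves them toward the components, one dyadic scale at a time. A smooth cutoff removes examples that the centers already explain, which makes rare components visible. At the end, each component is either close to a center or too rare to matter.

The second stage does not try to distinguish nearby components. It finds a subspace of dimension $C_K$ that almost contains $\beta^{\mathsf{OR}}$, and projects an average of $x_iy_i$ onto it. The subspace is built from averages of $x\sin((y-x^\top b)/\tau)$. These estimate the components weighted by a Gaussian kernel centered at $b$. A combination of such kernels equals one at all $K$ projected components, and its squared norm is at most $4K$ however they cluster. That squared norm controls the variance. The proofs are in Appendix A.

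## 4 Lower bounds for prediction in MoR

The next two results apply to every measurable predictor, including those that know $K$, $R$ and $\vartheta$.

**Theorem 4.1.** *Let $K\ge2$. For every predictor there is a mixture in $\mathcal M(K,R,\vartheta)$ for which, with probability at least $c$,*

$$\Delta_y\ge c\min\left\{R,\ \vartheta\sqrt{\frac dn}+\frac R{\sqrt n}+\frac{Rd}n\right\}.$$

Predicting zero gives error of order $R$. Hence Theorems 3.1(a) and 4.1 identify the minimax rate for fixed $K$ and small fixed $\delta$. The three terms come from the label noise, the unknown weights, and a component seen fewer than $d$ times.

**Theorem 4.2.** *Let $K\ge2$, $n\ge d\ge2$ and $R\ge3K\vartheta$. For every predictor there is a mixture in $\mathcal M(K,R,\vartheta)$ with $\pi_{\min}\ge K^{-3}$ for which, with probability at least $c$,*

$$\Delta_y\ge c\,\vartheta\sqrt{\frac{Kd}{n\log K}}.$$

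Thus overlapping components make prediction harder than in a single regression, by nearly the factor in Theorem 3.1(c). Both theorems are proved in Appendix B.

## 5 Conclusions

For a fixed number of components, attention-only transformers attain the minimax rate for in-context prediction in MoR at every SNR. This is an existence result in real arithmetic, and it does not address training. The constants $C_K$ in our construction are at least exponential in $K$. Its depth also carries more logarithmic factors than that of the warm-started EM construction. It remains open whether the rate can be attained with size polynomial in $K$, and whether the leading term in part (c) holds for arbitrary weights.

## References

- Y. Bai, F. Chen, H. Wang, C. Xiong and S. Mei (2023). Transformers as statisticians: Provable in-context learning with in-context algorithm selection. *NeurIPS*.
- Y. Cao, H. Qi and H. Wang (2026). Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.
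- S. Chen, J. Li and Z. Song (2020). Learning mixtures of linear regressions in subexponential time via Fourier moments. *STOC*.
- Z. Chen, R. Wu and G. Fang (2025). Transformers as unsupervised learning algorithms: A study on Gaussian mixtures. arXiv:2505.11918.
- I. Diakonikolas and D. Kane (2020). Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*.
- N. Doss, Y. Wu, P. Yang and H. Zhou (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*.
- A. Giannou, S. Rajput, J. Sohn, K. Lee, J. Lee and D. Papailiopoulos (2023). Looped transformers as programmable computers. *ICML*.
- H. He and G. Cheng (2026). Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time. arXiv:2608.12701.
- Y. He, Y. Cao, H.-Y. Chen, D. Wu, J. Fan and H. Liu (2025). Learning spectral methods by transformers. arXiv:2501.01312.
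- Y. Jin, K. Balasubramanian and L. Lai (2024). In-context learning for mixture of linear regressions: Existence, generalization and training dynamics. arXiv:2410.14183.
- J. Kwon and C. Caramanis (2020). EM converges for a mixture of many linear regressions. *AISTATS*.
- Y. Li and Y. Liang (2018). Learning mixtures of linear regressions with nearly optimal complexity. *COLT*.
- F. Nazarov (1994). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Mathematical Journal* 5, 663–717.
- R. Pathak, R. Sen, W. Kong and A. Das (2023). Transformers can optimally learn regression mixture models. arXiv:2311.08362.
- J. von Oswald et al. (2023). Transformers learn in-context by gradient descent. *ICML*.
- J. Vybíral (2020). A variant of Schur's product theorem and its applications. *Advances in Mathematics*. arXiv:1909.11726.

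## Appendix A. Proof of the results in Section 3

We drop the stars, order the weights as $\pi_1\ge\pi_2\ge\cdots$, and rescale so that $R=1$. We write $\mathbb E_j$ for expectation under component $j$ and $\hat{\mathbb E}$ for an average over a batch of examples. Put

$$\nu=(d+\iota)/n,\qquad r_b=y-x^\top b.$$

"With high probability" means with failure probability at most $\delta/100$.

### A.1 Proof of Proposition 3.1 and a reduction

The identity $t=\sigma(t)-\sigma(-t)$ lets two heads compute $x_{n+1}^\top\frac1n\sum_{i\le n}x_iy_i$. We have $\mathbb E[xy]=\beta^{\mathsf{OR}}$. For a unit vector $u$, the variable $y\,u^\top x$ has sub-exponential norm at most $C(1+\vartheta)$. Let $F$ be a fixed subspace of dimension $r$, and take $N\ge c(r+\iota)$ examples. Bernstein's inequality and a net argument give, with high probability,

$$\|P_F(\hat{\mathbb E}[xy]-\beta^{\mathsf{OR}})\|\le C(1+\vartheta)\sqrt{(r+\iota)/N}.\tag{2}$$

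For any $\hat\beta$ independent of the query, with high probability,

$$|x_{n+1}^\top(\hat\beta-\beta^{\mathsf{OR}})|\le C\sqrt\iota\,\|\hat\beta-\beta^{\mathsf{OR}}\|.\tag{3}$$

Taking $F=\mathbb R^d$ proves the proposition. ∎

The proposition implies Theorem 3.1 if $\vartheta\ge1$ or $d\le2K+2$. It also does so if $n\le C_K'(d+\iota)$: then $\sqrt\nu\le C_K\nu$, and (b) and (c) are vacuous. From now on we assume

$$\vartheta<1,\qquad d>2K+2,\qquad n\ge C_K'(d+\iota),$$

where $C_K'$ is chosen after all constants of the construction. Set

$$\Xi=n/\delta,\qquad\Lambda=\Xi^6,\qquad\zeta=\Xi^{-20}.$$

With high probability, all entries of the prompt are at most $\Xi$ in absolute value.

### A.2 Arithmetic with attention layers

**Lemma A.1.** *Fix $B>0$. One layer with at most four heads can add any of the following to each token $h_i$:*

1. *$\sigma(q^\top h_i)w$, for fixed vectors $q,w$.*
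2. *$\sum_jVh_j$.*
3. *$\sum_j1\{e_{ij}\ge0\}Vh_j$ or $\sum_j1\{e_{ij}=0\}Vh_j$, where $e_{ij}=q^\top h_i-q'^\top h_j$, provided that each $|e_{ij}|$ is zero or at least $1/B$.*
4. *$\langle Qh_i,Q'h_i\rangle Vh_i$, provided that the tokens carry distinct integer addresses and all $|\langle Qh_i,Q'h_j\rangle|\le B$.*

*Proof.* Each token has a constant coordinate, so a score may be any function that is affine in each of $h_i$ and $h_j$. The factor $1/(n+1)$ is absorbed in $V$. Item 1 uses a constant value and item 2 a constant score. Item 3 uses $\sigma(Be+1)-\sigma(Be)$ or $\sigma(Be+1)-2\sigma(Be)+\sigma(Be-1)$.

For item 4, let $e$ be the difference of the two addresses and $z=\langle Qh_i,Q'h_j\rangle$. The expression

$$\sigma(z+2Be+B)-\sigma(2Be+B)-\sigma(z+2Be-B)+\sigma(2Be-B)$$

equals $z$ if $e=0$ and vanishes at every other integer $e$. ∎

We take $B=\Xi^{C_K}$ sufficiently large. The first layer uses item 3 to rank the tokens by their first coordinates. With high probability this gives distinct addresses. After that, a bounded number of layers can apply a linear map, form an inner product, multiply a vector by a scalar, clear a register, or sum over marked tokens.

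A comparison is $1\{a>0\}=\sigma(Ba)-\sigma(Ba-1)$, which is exact when $|a|\ge1/B$. To compute $\cos t$, start from $1-t^2/2^{2p+1}$ and apply $z\mapsto2z^2-1$ a total of $p$ times. For $|t|\le2^p$ the result is $\cos(2^{p+1}\arcsin(t/2^{p+1}))$, which is within $|t|^3/4^p$ of $\cos t$. Thus sines and cosines of polynomially bounded arguments are computed to accuracy $\zeta$ in $O(\log\Xi)$ layers.

The algorithm needs independent batches, but the tokens have no positions. The symmetry of the model provides them.

**Lemma A.2.** *With high probability, a bounded number of layers produces a numbered i.i.d. sample from the mixture, of size at least $n/4$ and independent of the query.*

*Proof.* Rank the training tokens by first coordinate, and pair rank $r$ with rank $n+1-r$. Call a token active if its first coordinate has the minority sign, taken to be negative in a tie. Each active token copies the second and third covariates of its partner. Number the active tokens by the rank of the first copied value. Multiply a copy of each active pair $(x,y)$ by the sign of the second copied value. With high probability, Lemma A.1 performs these operations exactly.

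Given the signs of all first coordinates, the active examples are i.i.d. from the mixture conditioned on one sign. Condition further on all first coordinates and on the active examples. The partners are distinct and inactive, so the copied values are independent standard normals. Hence the order is uniform and the multipliers are independent fair signs. Since $(x,y)$ and $(-x,-y)$ have the same law, the resulting sample is i.i.d. given its size. Its size is below $n/4$ with probability at most $2e^{-n/8}$. ∎

All batches below are disjoint parts of this sample. Unused covariates supply fresh Gaussian variables.

For a matrix $Y$ with $d$ rows, let $E(Y)$ be the span of its left singular vectors with singular value at least $\zeta$. Every unit vector $u\perp E(Y)$ satisfies $\|Y^\top u\|\le\zeta$. In particular, each column of $Y$ is within $\zeta$ of $E(Y)$.

**Lemma A.3.** *Let $Y$ have at most $C_K$ columns and $\|Y\|\le\Lambda$. In $C_K\log\Xi$ layers one can compute $O=\mathrm{Orth}(Y)=YS$, with $S$ invertible, such that:*

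1. *$\|O\|\le1$, and $\|S^{-1}w\|\le2\|Yw\|+2\zeta\|w\|$ for all $w$.*
2. *Every $v\in E(Y)$ equals $Ow$ for some $\|w\|\le2\|v\|$.*
3. *$\|(I-OO^\top)Y\|\le3\zeta\Lambda$.*

*Proof.* Stack $Y$ above $\zeta I$, divide by $2\Lambda$, and run the Newton–Schulz iteration $Z\mapsto Z(3I-Z^\top Z)/2$. It maps each singular value $t\in(0,1]$ to $t(3-t^2)/2\in(0,1]$. This multiplies $t$ by at least $11/8$ when $t\le1/2$. Otherwise it multiplies $1-t$ by at most $3/4$. After $O(\log\Xi)$ iterations, $Z=[Y;\zeta I]S$ has all singular values in $[1-\zeta,1]$.

Let $O$ be the upper block of $Z$. Item 1 follows. Comparing $ZZ^\top$ with the projector onto its range gives

$$(1-\zeta)^2\Pi\preceq OO^\top\preceq\Pi,\qquad \Pi=Y(Y^\top Y+\zeta^2I)^{-1}Y^\top.$$

Items 2 and 3 follow from $\Pi\succeq P_{E(Y)}/2$ and $\|(I-\Pi)Y\|\le\zeta/2$. ∎

For a symmetric matrix $\hat M$, define $\mathrm{Eig}(\hat M)$ by subspace iteration. Start from a fresh $d\times2K$ Gaussian matrix $Y_0$, set $Y_{t+1}=\mathrm{Orth}(\hat MY_t)$, and stop at $t=\lceil\log_2(1/\zeta)\rceil$.

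**Lemma A.4.** *Suppose that $\|\hat M\|\le2\Xi^3$ and that $\hat M$ is within $\eta\ge1/n$ of a matrix of rank at most $2K$. With probability at least $1-C_K\Xi^{-4}$, every unit vector $u$ with $\|\mathrm{Eig}(\hat M)^\top u\|\le\zeta$ satisfies $|u^\top\hat Mu|\le3\eta$.*

*Proof.* Let $W$ contain orthonormal eigenvectors for the $2K$ eigenvalues of largest magnitude. All other eigenvalues have magnitude at most $\eta$. With the stated probability, $\|Y_0\|\le\Xi^2$ and $\|(W^\top Y_0)^{-1}\|\le\Xi^4$.

Let $W_+$ be the span of the eigenvectors whose eigenvalues have magnitude at least $2\eta$. We claim that for every $t$ and $v\in W_+$ there is $w$ with

$$Y_tw=v+e,\qquad W^\top e=0,\qquad\|e\|\le2^{-t}\Lambda\|v\|,\qquad\|w\|\le8\Lambda\|v\|.$$

For $t=0$, take $w=(W^\top Y_0)^{-1}W^\top v$. For the induction step, let $v'\in W_+$ solve $\hat Mv'=v$, so that $\|v'\|\le\|v\|/(2\eta)$. Take $w',e'$ for $v'$ at time $t$, and put $w=S^{-1}w'$ and $e=\hat Me'$. Then $\|e\|\le\eta\|e'\|\le2^{-t-1}\Lambda\|v\|$. Lemma A.3(1) gives $\|w\|\le(4\Lambda+8\Lambda\zeta/\eta)\|v\|\le8\Lambda\|v\|$.

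At the final time, the claim gives $\|P_{W_+}u\|\le9\Lambda\zeta$. Hence $|u^\top\hat Mu|\le2\eta+\Lambda(9\Lambda\zeta)^2\le3\eta$. ∎

### A.3 First stage: locating the components

The algorithm maintains a list of closed balls, initially the unit ball alone. Let $\mathcal L$ be the current set of centers, and put $D_j=\mathrm{dist}(\beta_j,\mathcal L)$. Define

$$\chi_T=\prod_{b\in\mathcal L}g(r_b/T),\qquad g(t)=1-\sigma(1-t^2)^3,\qquad M_\psi=\mathbb E[\psi(x,y)(xx^\top-I)].$$

The function $g$ is $C^2$, equals one for $|t|\ge1$, and satisfies $0\le g(t)\le\min(1,3t^2)$. The empirical version of $M_\psi$ is $\hat M_\psi$. Applying it to a vector takes one batch sum, so it is never stored.

Let $\mathrm{Net}(Y,r,h)$ consist of the points $b+r\,\mathrm{Orth}(Y)w$, where $b\in\mathcal L$ and $w$ ranges over a fixed $(h/r)$-net of the ball of radius 2. By Lemma A.3, every point $b+v$ with $b\in\mathcal L$, $v\in E(Y)$ and $\|v\|\le r$ is within $h$ of this set.

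A small constant $\theta$ and a large constant $A$, depending only on $K$, will be chosen in Lemma A.6. Put

$$\tau_1=\max\left\{\vartheta,\sqrt{\iota/(d+\iota)}\right\},\qquad\tau_k=A^{k-1}\tau_1.$$

Then

$$\tau_1\sqrt\nu=\max\{\vartheta\sqrt\nu,\sqrt{\iota/n}\}.\tag{4}$$

Let $J$ be the number of integer powers of two in $[\tau_1,4]$. Since $\tau_1\ge(d+1)^{-1/2}$, we have $J\le C\log(2d)$.

There are $K$ passes. Pass $k$ uses $\tau=\tau_k$ and performs one step at each scale $s=4,2,1,\dots$ with $s\ge\tau$. A step uses two fresh batches of size $\lfloor nq_s/(400K)\rfloor$, where

$$q_s=s+\tau/s+1/J.$$

In each pass $\sum_sq_s\le11$, so all steps together use at most $11n/200$ examples in their batches. A step has four parts.

1. **Directions.** On the first batch, compute $\mathrm{Eig}(\hat M_\psi)$ for $\psi=\cos(r_b/\tau)$ and $\psi=\chi_T\cos(r_b/s)$, for all $b\in\mathcal L$ and $T\in\{s,\theta^2s,\dots,\theta^{2K}s\}$. Let $Y$ contain all resulting columns and all centers.
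2. **Candidates.** Form $\mathrm{Net}(Y,s,s/1000)$ and put $\rho=s/32$. Let $\omega=3/2+\xi/\Xi$, where $\xi$ is a fresh standard normal.
3. **Test.** For each candidate $z$, estimate $\mu_i=\mathbb E\cos(\sqrt{2i}\,r_z/\rho)$, $0\le i<2K$, on the second batch. This gives an estimate $\hat\Gamma$ of the moment matrix $\Gamma=(\mu_{i+i'}/2-\mu_{i+i'+1})_{0\le i,i'<K}$. Accept the ball with center $z$ and radius $\rho$ if $\hat\Gamma+\omega\lambda_sI$ is not positive definite, where $\lambda_s=C_K\sqrt{\iota/n}/s$.
4. **Pruning.** Scan the old and accepted balls by increasing radius, with old balls first in ties. Keep a ball unless it conflicts with one already kept. Balls $(b',\rho')$ and $(b'',\rho'')$ conflict if at least one is new and $\|b'-b''\|\le\omega(\rho'+\rho'')$.

Suppose that the step starts with at most $K$ centers, each of norm at most 2. With conditional probability at least $1-\delta s/(100K)$, the following three events hold.

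**(E1)** For each $\psi$ in part 1 and every unit vector $u\perp E(Y)$,

$$|u^\top M_\psi u|\le C_K\left(\sqrt{V_\psi\nu/q_s}+\nu/q_s\right),\qquad V_\psi=\sum_j\pi_j(\mathbb E_j\psi^4)^{1/2}.\tag{5}$$

Indeed, $M_\psi$ vanishes on vectors orthogonal to all centers and components, so it has rank at most $2K$. Apply Lemmas C.3 and A.4, using $\log(1/s)\le d$. The approximation of cosines changes $\hat M_\psi$ by at most $1/n$, which is absorbed because $q_s\le6$.

**(E2)** We have $\omega\in[1,2]$, and $\|\hat\Gamma-\Gamma\|<\lambda_s$ for all candidates.

Here Hoeffding's inequality bounds the error by $C_K\sqrt{(\iota+\log(8/s))/(ns)}$. This is below $\lambda_s$ when the constant in $\lambda_s$ is large enough.

**(E3)** All comparisons are executed exactly.

We test positive definiteness by the signs of the leading principal minors, and conflicts by comparing squared distances. The sign changes occur at no more than $C_K$ values of $\omega$, which are independent of $\xi$. With probability $1-C_K\Xi^{-4}$, $\omega$ is at distance at least $\Xi^{-5}$ from all of them. Each compared polynomial in $\omega$ has only real roots, so its magnitude is then at least $\Xi^{-C_K}$.

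The constants in (E1) and (E2) do not depend on $\theta$ or $A$. The failure probabilities sum to at most $8\delta/100$. We work on these events from now on. The next lemma supplies, inductively, the assumption on the centers.

**Lemma A.5.**

1. *The list always consists of between one and $K$ disjoint balls, each containing a component. In particular, all centers have norm at most 2, and $D_j\le3$.*
2. *A candidate $z$ is accepted if $\|z-\beta_k\|\le\rho/4$, $\vartheta\le\rho/4$ and $\pi_k\ge3\cdot64^K\lambda_s$ for some $k$.*
3. *Once a ball $(z,\rho)$ is accepted, $\mathrm{dist}(z,\mathcal L)\le10\rho$ after that step and all later steps.*

*Proof.* Put $t_j=\exp(-(\|\beta_j-z\|^2+\vartheta^2)/\rho^2)$, so that $\mu_i=\sum_j\pi_jt_j^i$. Identify a polynomial $p$ of degree less than $K$ with its coefficient vector. Then

$$p^\top\Gamma p=\sum_j\pi_j\,p(t_j)^2(1/2-t_j).$$

If the ball contains no component, every $t_j\le e^{-1}$. Then $\Gamma\succeq0$ and the ball is rejected. Pruning keeps the first ball scanned, and the kept balls are disjoint because $\omega\ge1$. This proves item 1.

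Under the conditions of item 2, $t_k\ge3/4$. Take $p(t)=\prod_{j:t_j\le1/2}(t-t_j)$. Then $p^\top\Gamma p\le-\pi_k4^{1-2K}$ and $\|p\|^2\le4^{K-1}$. Hence $\lambda_{\min}(\Gamma)\le-64^{-K}\pi_k\le-3\lambda_s$, and the ball is accepted.

For item 3, we show that the list always contains a ball $(b',\rho')$ with $\|z-b'\|\le10\rho-6\rho'$. Initially the accepted ball is kept, or it conflicts with a kept ball of radius $\rho'\le\rho$. In the latter case use $2(\rho+\rho')\le10\rho-6\rho'$. Later, $(b',\rho')$ can be removed only by a ball of radius $\rho''\le\rho'/2$, since radii are powers of two. Then $10\rho-6\rho'+2(\rho'+\rho'')\le10\rho-6\rho''$. ∎

**Lemma A.6.** *The constants $\theta$ and $A$ can be chosen so that the following holds. Let $\varepsilon\ge\tau\sqrt\nu$. Suppose that at the start of a step*

$$D_j\le\max\{\tau,\varepsilon/\pi_j\}\ \ (j<k),\qquad D_k\le s,\qquad s\ge A\max\{\tau,\varepsilon/\pi_k\},\qquad\pi_kq_s\ge A\nu.$$

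*Then $D_k\le s/2$ after this step and all later steps.*

*Proof.* In this proof $C_K$ may depend on $\theta$ but not on $A$. Fix a unit vector $u\perp E(Y)$, and put

$$a_j=|u^\top\beta_j|,\qquad Z=u^\top x,\qquad G_j(\psi)=\mathbb E_j[\psi(Z^2-1)].$$

Then $u^\top M_\psi u=\sum_j\pi_jG_j(\psi)$. We will show that $a_k\le s/1000$.

*Two Gaussian calculations.* Let $b\in\mathcal L$, $t\in\{\tau,s\}$, and let $T$ be one of the cutoffs. Up to additive errors of at most $1/n$,

$$G_j(\cos(r_b/t))=-\frac{a_j^2}{t^2}\exp\left(-\frac{\|\beta_j-b\|^2+\vartheta^2}{2t^2}\right),\tag{6}$$

$$\big|G_j\big((1-\chi_T)\cos(r_b/s)\big)\big|\le C_1\min\left\{\frac{a_j^2}{T^2},\frac T{a_j}\right\},\tag{7}$$

where $C_1$ depends on $K$ but not on $\theta$.

To see this, project all centers onto $u^\perp$. Each moves by at most $\zeta$. The expressions are Lipschitz in the centers with constants at most $\Xi^3$, so this accounts for the additive errors. The residuals now depend on $Z$ only through $y$. Gaussian integration by parts gives $G_j(\psi)=a_j^2\,\mathbb E_j\partial_y^2\psi$. This proves (6) and the first bound in (7). Given all other variables, $1-\chi_T$ vanishes outside at most $K$ intervals of values of $Z$, each of length $2T/a_j$. This proves the second bound.

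The additive errors will be absorbed using $1/n\le\nu\le6\pi_k/A$.

*Choice of the cutoff.* The $K+1$ intervals $(\theta T,T/\theta)$ are disjoint, so one of them contains no $a_j$. Fix that $T$. Let $b$ be a center nearest to $\beta_k$, and put

$$\psi=\chi_T\cos(r_b/s),\qquad\phi=(1-\chi_T)\cos(r_b/s).$$

By (7), the terms $j\ge k$ contribute at most $C_1K\theta\pi_k$ to $\sum_j\pi_j|G_j(\phi)|$.

*Bias from heavier components.* Let $j<k$. If $D_j>\tau$, then $\pi_ja_j\le\pi_j(D_j+\zeta)\le2\varepsilon$. Since $\min(t^2,1/t)\le t$, component $j$ contributes at most $C_K\varepsilon/s$.

If $D_j\le\tau$, apply (5) to $\cos(r_{b'}/\tau)$, where $b'$ is a center nearest to $\beta_j$. All terms (6) have the same sign. Using $\nu/q_s\le1$ and $q_s\ge\tau/s$, we obtain

$$\pi_ja_j^2\le C_K\tau^2\sqrt{\nu/q_s}\le C_K\tau\sqrt\nu\sqrt{\tau s}\le C_K\varepsilon s.$$

By (7), the contribution is again at most $C_K\varepsilon/s$. Altogether,

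$$|u^\top M_\phi u|\le(C_1K\theta+C_K/A)\pi_k.\tag{8}$$

*Sampling error.* The bound $g(t)\le3t^2$, applied at a center nearest to $\beta_j$, gives

$$(\mathbb E_j\psi^4)^{1/2}\le\min\{1,\ C_K((D_j+\vartheta)/s)^4\}.$$

Components with $D_j\le\tau$ contribute at most $C_K(\tau/s)^4$ to $V_\psi$. Any other component with $j<k$ contributes at most $C_K\pi_jD_j/s\le C_K\pi_k$. Those with $j\ge k$ contribute at most $K\pi_k$. Thus (5) gives

$$|u^\top M_\psi u|\le C_K\left((\tau/s)^{3/2}\sqrt\nu+\sqrt{\pi_k\nu/q_s}+\nu/q_s\right)\le C_K\pi_k/\sqrt A.\tag{9}$$

*Conclusion.* Since $\psi+\phi=\cos(r_b/s)$, equations (6), (8) and (9) give

$$e^{-1}(a_k/s)^2\le C_1K\theta+C_K/\sqrt A.$$

Choose $\theta$, and then $A$, so that each term on the right is at most $10^{-7}$. As $u$ was arbitrary, $\mathrm{dist}(\beta_k,E(Y))\le s/1000$.

The point $b+P_{E(Y)}(\beta_k-b)$ is therefore within $s/1000+\zeta$ of $\beta_k$. Some candidate is then within $3s/1000\le\rho/4$ of $\beta_k$. By (4), $\lambda_s\le C_K\varepsilon/s\le C_K\pi_k/A$. Also $\vartheta\le s/A$. For large $A$, Lemma A.5 shows that this candidate is accepted, and that from then on $D_k\le\rho/4+10\rho\le s/2$. ∎

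Put $\varepsilon_1=\tau_1\sqrt\nu$ under the condition of part (b), and $\varepsilon_1=\tau_1\sqrt\nu+\nu$ otherwise. This number enters only the analysis.

**Lemma A.7.** *After the $K$ passes, $D_k\le A^K\max\{\tau_1,\varepsilon_1/\pi_k\}$ for every component $k$.*

*Proof.* Let $s_k=A^k\max\{\tau_1,\varepsilon_1/\pi_k\}$. We show by induction that $D_k\le s_k$ at all times after pass $k$. If $s_k>4$, this follows from $D_k\le3$.

Otherwise, apply Lemma A.6 during pass $k$ with $\varepsilon=A^{k-1}\varepsilon_1$, successively at every scale $s\ge s_k$. Its hypothesis for $j<k$ is the induction hypothesis. Its last hypothesis holds under the condition of part (b) because $q_s\ge1/J$. In the other case it holds because $\pi_kq_s\ge\pi_ks\ge A\varepsilon\ge A\nu$. The last scale used is less than $2s_k$, so $D_k\le s_k$ thereafter. ∎

### A.4 Interpolation without separation

Let $\kappa(b,z)=e^{-\|b-z\|^2/2}$, and let $\mathcal H$ be its reproducing kernel Hilbert space on $\mathbb R^d$. Every $f\in\mathcal H$ is bounded by $\|f\|_{\mathcal H}$ and is $\|f\|_{\mathcal H}$-Lipschitz. Its derivatives of order $m$ along unit vectors are at most $C_m\|f\|_{\mathcal H}$.

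**Lemma A.8.** *For all $K$ and $r$ there are $\gamma_0,C_2>0$ with the following property. Let $z_1,\dots,z_K$ lie in a subspace $E$ of dimension $r$. Let $\mathcal B\subset\mathbb R^d$ be finite, and suppose that every point of $E$ within distance 1 of some $z_j$ is within $\gamma_0$ of $\mathcal B$. Then some $f=\sum_{b\in\mathcal B}c_b\kappa(b,\cdot)$ satisfies*

$$f(z_1)=\dots=f(z_K)=1,\qquad\|f\|_{\mathcal H}\le2\sqrt K,\qquad\sum_b|c_b|\le C_2.$$

*Proof.* If $r=0$, a multiple of one kernel suffices. Let $r\ge1$. In this proof, constants depend on $K$ and $r$. Fix $w\in\mathbb R^K$, and put

$$\mu=\sum_jw_j\kappa(z_j,\cdot),\qquad p(x)=\sum_jw_je^{\mathrm ix^\top z_j}\quad(x\in E).$$

Then $\|\mu\|_{\mathcal H}^2=\mathbb E|p(x)|^2$ for a standard Gaussian $x$ in $E$.

*Growth of $p$.* By Markov's inequality, $|p|\le C\|\mu\|_{\mathcal H}$ on a set $F$ that fills at least half of the unit ball of $E$. Fix $x\in E$. Polar coordinates around $x$ show that some segment of length $1+\|x\|$ starting at $x$ meets $F$ in length at least $c(1+\|x\|)^{1-r}$. Lemma C.1 on this segment gives

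$$|p(x)|\le C(1+\|x\|)^{rK}\|\mu\|_{\mathcal H}.\tag{10}$$

*Approximation of $\mu$ using $\mathcal B$.* Let $\chi_0$ be a fixed smooth radial function on $E$, supported in the unit ball, with $\chi_0(0)=1$. For $g\in\mathcal H$, define on $E$

$$h=g\cdot\Big(1-\prod_j\big(1-\chi_0(\cdot-z_j)\big)\Big).$$

Then $h(z_j)=g(z_j)$. With $m=rK+r$, its Sobolev norms satisfy

$$\|h\|_{L^2}\le C\big(\max_{\mathcal B}|g|+\gamma_0\|g\|_{\mathcal H}\big),\qquad\|h\|_{H^{2m}}\le C\|g\|_{\mathcal H}.$$

Fourier inversion, (10) and Cauchy–Schwarz give

$$|\langle\mu,g\rangle_{\mathcal H}|=\Big|\sum_jw_jh(z_j)\Big|\le C\|\mu\|_{\mathcal H}\|h\|_{H^m}\le C\|\mu\|_{\mathcal H}\|h\|_{L^2}^{1/2}\|h\|_{H^{2m}}^{1/2}.$$

For small enough $\gamma_0$, there is thus a constant $C_3$ with

$$|\langle\mu,g\rangle_{\mathcal H}|\le\|\mu\|_{\mathcal H}\Big(\tfrac14\|g\|_{\mathcal H}+C_3\max_{\mathcal B}|g|\Big)\quad\text{for all }g\in\mathcal H.$$

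The right side is the support function of a closed convex set, namely the sum of a ball and a multiple of $\mathrm{conv}\{\pm\kappa(b,\cdot):b\in\mathcal B\}$. By the separation theorem, $\mu$ lies in that set. So some $f_w=\sum_bc_b\kappa(b,\cdot)$ satisfies

$$\|f_w-\mu\|_{\mathcal H}\le\|\mu\|_{\mathcal H}/4,\qquad\sum_b|c_b|\le C_3\|\mu\|_{\mathcal H}.$$

*Interpolation.* Put $C_2=2\sqrt KC_3$. Let $\mathcal S\subset\mathbb R^K$ be the compact convex set of vectors $(f(z_j))_j$, where $f=\sum_bc_b\kappa(b,\cdot)$ satisfies the two inequalities in the statement. If $\mu\ne0$, the function $f=4\sqrt Kf_w/(3\|\mu\|_{\mathcal H})$ satisfies them. By Lemma C.2,

$$\sum_jw_jf(z_j)=\langle\mu,f\rangle_{\mathcal H}\ge\sqrt K\|\mu\|_{\mathcal H}\ge\sum_jw_j.$$

If $\mu=0$, the same inequality holds with $f=0$. Thus no $w$ strictly separates $(1,\dots,1)$ from $\mathcal S$, so this vector belongs to $\mathcal S$. ∎

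### A.5 Second stage and proof of Theorem 3.1

Write $\tau=\tau_1$ and $\bar\tau=A^K\tau$. A small constant $\gamma$, depending only on $K$, is chosen below. The algorithm uses three more batches of size $\lfloor n/20\rfloor$.

1. On the first, compute $\mathrm{Eig}(\hat M_\psi)$ for $\psi=\cos(r_b/\bar\tau)$, $b\in\mathcal L$. Let $Y$ contain these columns and the centers. Put $\mathcal B=\mathrm{Net}(Y,2\bar\tau,\gamma\tau/2)$.
2. On the second, compute $\hat{\mathbb E}[xy]$ and $\hat{\mathbb E}[\tau x\sin(r_b/\tau)]$ for all $b\in\mathcal B$. Let $Y'$ contain these vectors, the points of $\mathcal B$ and the columns of $\mathrm{Orth}(Y)$. Put $O'=\mathrm{Orth}(Y')$ and $P=O'O'^\top$.
3. On the third, compute $\hat\beta=P\,\hat{\mathbb E}[xy]$. Output $x_{n+1}^\top\hat\beta$.

**Size.** The batches use at most $41n/200$ examples. The Gaussian seeds use another $C_KJ$, so the total is below $n/4$. At any time a token stores at most $C_K$ vectors and scalars. The list occupies $K$ slots with indicator bits, and pruning takes $C_K$ comparisons and products. There are at most $KJ+1$ steps, counting the second stage. Each costs $C_K\log^2\Xi$ layers, dominated by $\mathrm{Eig}$. On our events all stored numbers are at most $\Xi^{C_K}$, so Lemma A.1 applies throughout. This proves the bounds on $M$, $D$ and $L$.

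**Reduction to the subspace error.** The matrix $P$ has rank at most $C_K$, satisfies $0\preceq P\preceq I$, and is independent of the third batch. By (2), with high probability,

$$\|\hat\beta-\beta^{\mathsf{OR}}\|\le\|(I-P)\beta^{\mathsf{OR}}\|+\min\{C\sqrt\nu,\ C_K\sqrt{\iota/n}\}.\tag{11}$$

By Lemma A.3(3),

$$\|(I-P)Y'w\|\le1/n\quad\text{whenever }\|w\|\le C_K.\tag{12}$$

One column of $Y'$ is $\hat{\mathbb E}[xy]$. Hence (2) and (12) give $\|(I-P)\beta^{\mathsf{OR}}\|\le C\sqrt\nu$. With (3) and (11), this proves part (d).

**Near and far components.** Put $E=E(Y)$, $z_j=P_E\beta_j$ and $a_j=\|\beta_j-z_j\|\le D_j+\zeta$. Call $j$ near if $D_j\le\bar\tau$, and far otherwise. With high probability, (5) holds for the first batch with $q_s$ replaced by 1. Combining it with (6) at scale $\bar\tau$, and using Lemma A.7, we get

$$\pi_ja_j^2\le C_K\tau^2\sqrt\nu\ \text{ and }\ a_j\le2\bar\tau\quad(j\text{ near}),\qquad\pi_ja_j\le C_K\varepsilon_1\quad(j\text{ far}).\tag{13}$$

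From now on $\kappa(b,z)=e^{-\|b-z\|^2/(2\tau^2)}$, and $\mathcal H$ is the corresponding space. We have $\dim E\le K+2K^2$. If $j$ is near, every point of $E$ within $\tau$ of $z_j$ is within $\gamma\tau/2+\zeta\le\gamma\tau$ of $\mathcal B$. Take $\gamma\le\gamma_0$, and apply Lemma A.8, rescaled by $\tau$, to the points of $\mathcal B$ within $\gamma\tau$ of $E$. This gives $f=\sum_bc_b\kappa(b,\cdot)$ with

$$f(z_j)=1\ \ (j\text{ near}),\qquad\|f\|_{\mathcal H}\le2\sqrt K,\qquad\sum_b|c_b|\le C_2.$$

If there is no near component, take $f=0$. The transformer does not compute $f$.

**A combination with small bias.** Define

$$\psi=e^{\vartheta^2/(2\tau^2)}\,\tau\sum_bc_b\sin(r_b/\tau).$$

This function is fixed before the second batch. Gaussian integration by parts gives

$$\mathbb E[x\psi]=\sum_j\pi_j\sum_bc_b\kappa(b,\beta_j)(\beta_j-b).$$

Therefore

$$\beta^{\mathsf{OR}}-\mathbb E[x\psi]=\sum_j\pi_j(1-f(\beta_j))(\beta_j-z_j)+v_0,$$

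where $v_0$ is a combination of the $z_j$ and the points of $\mathcal B$ with coefficients at most $C_K$. By Lemma A.3(2), inequality (12) applies to $v_0$. It also applies to $\hat{\mathbb E}[x\psi]$, up to an error of $1/n$ from the approximation of sines. Hence

$$\|(I-P)\beta^{\mathsf{OR}}\|\le\sum_j\pi_j|1-f(\beta_j)|a_j+\|(\hat{\mathbb E}-\mathbb E)[x\psi]\|+3/n.\tag{14}$$

Since $|f|\le2\sqrt K$, the far components contribute at most $C_K\varepsilon_1$ to the sum.

Let $j$ be near. Each $b$ used in $f$ is within $\gamma\tau$ of $E$, and $\beta_j-z_j\perp E$. Thus $\big|\|\beta_j-b\|^2-\|z_j-b\|^2\big|\le a_j^2+2\gamma\tau a_j$, and

$$|1-f(\beta_j)|\le C_2(a_j^2/\tau^2+\gamma a_j/\tau).$$

By (13), the near components contribute at most

$$C_4\,\tau\sqrt\nu\Big(\gamma+\max_{j\text{ near}}a_j/\tau\Big),\tag{15}$$

where $C_4$ depends on $K$ but not on $\gamma$. Fix $\gamma\le\min\{\gamma_0,1/C_4\}$. The sum in (14) is then at most $C_K\varepsilon_1$.

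Under the conditions of part (c), $\varepsilon_1/\pi_j=\tau\sqrt\nu/\pi_j\le\tau$, so every component is near. Moreover, (13) gives $a_j^2/\tau^2\le C_K\sqrt\nu/\pi_{\min}\le C_4^{-2}$. By (15), the sum in (14) is then at most $2\tau\sqrt\nu$.

**Its variance.** The label cancels from $r_b-r_{b'}$. Since $\vartheta\le\tau$,

$$\mathbb E\psi^2\le e\tau^2\,\mathbb E\Big|\sum_bc_be^{\mathrm ir_b/\tau}\Big|^2=e\tau^2\sum_{b,b'}c_bc_{b'}\kappa(b,b')=e\tau^2\|f\|_{\mathcal H}^2\le4eK\tau^2.$$

Also $|\psi|\le C_K\tau$. Since $n\ge C_K'\iota$, Hoeffding's inequality gives $\hat{\mathbb E}\psi^2\le12K\tau^2$ with high probability.

Let $F$ be the span of $\mathcal B$ and the components, so that $\dim F\le C_K$. By sub-Gaussian concentration, the projection of $(\hat{\mathbb E}-\mathbb E)[x\psi]$ onto $F$ has norm at most $C_K\sqrt{\iota/n}$ with high probability. Given all $(P_Fx_i,y_i)$, its projection onto $F^\perp$ is a centered Gaussian with variance $\hat{\mathbb E}\psi^2/\lfloor n/20\rfloor$ in each direction. Hence, with high probability,

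$$\|(\hat{\mathbb E}-\mathbb E)[x\psi]\|\le C\tau\sqrt{K\nu}+C_K\sqrt{\iota/n}.$$

**Conclusion.** Substituting into (14) and (11) gives $\|\hat\beta-\beta^{\mathsf{OR}}\|\le C_K\varepsilon_1$. Under the conditions of part (c), it gives

$$\|\hat\beta-\beta^{\mathsf{OR}}\|\le C\tau\sqrt{K\nu}+C_K\sqrt{\iota/n}.$$

Now use (3), (4) and $\nu\le d/n+\sqrt{\iota/n}$. The failure probabilities sum to less than $\delta$. This proves parts (a)–(c). ∎

## Appendix B. Proof of the theorems in Section 4

### B.1 Reduction to estimation

Put a prior on the mixtures. Let $\bar\beta$ be the resulting oracle vector, and let $\bar\beta'$ be a conditionally independent copy given the training data. Suppose that

$$\mathbb P(\|\bar\beta-\bar\beta'\|\ge r)\ge p.\tag{16}$$

The query is an independent standard Gaussian, so $|x_{n+1}^\top(\bar\beta-\bar\beta')|\ge r/2$ with probability at least $p/2$. On this event, any prediction is at least $r/4$ from one of the two targets. The two errors have the same law. Hence $\mathbb P(\Delta_y\ge r/4)\ge p/4$ for some mixture in the support of the prior.

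We will use Assouad's argument. Let $\bar\beta$ be uniform on a translate of $\{\pm\alpha\}^m$. Suppose that the laws of the training data at adjacent vertices are within total variation $1/2$. Then each coordinate of $\bar\beta'$ is wrong with probability at least $1/4$. So at least $m/8$ coordinates are wrong with probability at least $1/7$. This gives (16) with $r=\alpha\sqrt{m/2}$ and $p=1/7$.

In particular, let $y=h^\top x'+\epsilon$ with $h\in\{\pm\alpha\}^m$, where $x'$ consists of $m$ covariates. Suppose that $x'$ is independent of $\epsilon$ and the other covariates jointly. Let $I=\int p'^2/p$ be the Fisher information of the density $p$ of $\epsilon$ given the other covariates. Since $\int(\sqrt{p(t-a)}-\sqrt{p(t)})^2dt\le a^2I/4$, adjacent vertices have squared Hellinger distance at most $\alpha^2\mathbb EI$ per example. The total variation condition therefore holds if

$$4n\alpha^2\,\mathbb EI\le1.\tag{17}$$

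### B.2 Proof of Theorem 4.1

It suffices to obtain each of the three terms, truncated at $R$, from a separate prior.

*Noise.* If $\vartheta>0$, take a single regression with $m=d$, $I=\vartheta^{-2}$ and $\alpha=\min\{\vartheta/(2\sqrt n),R/\sqrt d\}$. Condition (17) holds, which gives $r\ge c\min\{R,\vartheta\sqrt{d/n}\}$.

*Weights.* Take components $\pm Re_1$, and give the first the weight $\frac12\pm\frac1{16\sqrt n}$ with a fair random sign. Even if the component labels are revealed, the two laws have squared Hellinger distance at most $1/(32n)$ per example. Assouad's argument applies with $m=1$ and $\alpha=R/(8\sqrt n)$.

*A rare component.* Take components $0$ and $b$, with $b$ uniform on the sphere of radius $R$. Give $b$ the weight $\pi=\min\{1,d/n\}/4$. With probability at least $1/2$, at most $d/2$ examples come from $b$. Let $b_\perp$ be the part of $b$ orthogonal to their covariates. On that event $\|b_\perp\|^2$ has conditional mean at least $R^2/2$. So $\|b_\perp\|\ge R/2$ with conditional probability at least $1/3$.

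Reversing the sign of $b_\perp$ preserves both the prior and the data. Therefore $\|\bar\beta-\bar\beta'\|\ge\pi\|b_\perp\|$ with conditional probability at least $1/2$. This gives (16) with $r=\pi R/2$ and $p=1/12$. ∎

### B.3 Proof of Theorem 4.2

We may assume $\vartheta=1$. Let $u_j$ be proportional to $\min\{j,K+1-j\}$ for $1\le j\le K$ and zero at all other integers, with $\sum_ju_j^2=1$. Then $|u_j-u_{j'}|\le CK^{-3/2}|j-j'|$. Take

$$\pi_j=u_j^2\ge K^{-3},\qquad\beta_j=(j/\log K,\ h),\qquad h\in\{\pm\alpha\}^{d-1},\qquad\alpha=c\sqrt{\frac K{n\log K}}.$$

All components have norm at most $3K$. By (17), it suffices to show that $\mathbb EI\le C(\log K)/K$.

Let $\varphi$ be the standard normal density. Given $x_1$, the density of $\epsilon$ is, up to reflection,

$$p(t)=\sum_ju_j^2\varphi(t-aj),\qquad a=|x_1|/\log K.$$

Convexity of Fisher information gives $I\le1$.

Suppose that $0<a\le1$, and put $\Theta(t)=\sum_{j\in\mathbb Z}\varphi(t-aj)$. Poisson summation gives $c\le a\Theta\le C$ and $|\Theta'/\Theta|\le Ce^{-1/a^2}$. For fixed $t$, draw $j,j'\in\mathbb Z$ independently with probabilities $\varphi(t-aj)/\Theta(t)$, and put $S_j=aj-t$. Then $\mathbb ES_j^4\le C$, $p=\Theta\,\mathbb Eu_j^2$, and

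$$p'=\Theta\,\mathrm{Cov}(u_j^2,S_j)+p\,\Theta'/\Theta.$$

The covariance equals $\frac12\mathbb E[(u_j+u_{j'})(u_j-u_{j'})(S_j-S_{j'})]$. The difference $u_j-u_{j'}$ vanishes unless one index lies in $\{1,\dots,K\}$. Cauchy–Schwarz therefore gives

$$\frac{\Theta^2\,\mathrm{Cov}(u_j^2,S_j)^2}{p}\le\Theta\,\mathbb E\big[(u_j-u_{j'})^2(S_j-S_{j'})^2\big]\le\frac C{K^3a^2}\sum_{j=1}^K\varphi(t-aj)(1+S_j^4).$$

Integrate over $t$ and combine with $I\le1$. For every $a>0$,

$$I\le C\min\{1,(Ka)^{-2}\}+Ce^{-1/a^2}.$$

The first term has expectation at most $C(\log K)/K$ over $x_1$. For the second, $1/a^2+x_1^2/4\ge\log K$ gives $\mathbb Ee^{-1/a^2}\le\sqrt2/K$. ∎

## Appendix C. Auxiliary results

**Lemma C.1** (Nazarov, 1994). *Let $p(t)=\sum_{j=1}^Kw_je^{\mathrm i\lambda_jt}$, with complex $w_j$ and real $\lambda_j$. For an interval $I$ and a measurable set $F\subset I$ of positive length,*

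$$\sup_I|p|\le(C|I|/|F|)^{K-1}\sup_F|p|.$$

**Lemma C.2** (special case of Vybíral, 2020). *For a Gaussian kernel $\kappa$, points $z_1,\dots,z_K$ and $w\in\mathbb R^K$,*

$$\Big(\sum_jw_j\Big)^2\le K\sum_{j,j'}w_jw_{j'}\kappa(z_j,z_{j'}).$$

*Proof.* The function $\sqrt\kappa$ is also a Gaussian kernel. So there are unit vectors $\phi_j\in\mathbb R^K$ with $\langle\phi_j,\phi_{j'}\rangle^2=\kappa(z_j,z_{j'})$. Apply $(\operatorname{tr}W)^2\le K\|W\|_F^2$ to $W=\sum_jw_j\phi_j\phi_j^\top$. ∎

**Lemma C.3.** *Let $|\psi|\le1$, and let $V_\psi$ be as in (5). For a batch of $N$ examples and $t>0$, with probability at least $1-2e^{-t}$,*

$$\|\hat M_\psi-M_\psi\|\le C\left(\sqrt{\frac{V_\psi(d+t)}N}+\frac{d+t}N\right).$$

*Proof.* For a unit vector $u$, put $W=(u^\top x)^2-1$. For every integer $p\ge2$,

$$\mathbb E|\psi W|^p\le\sum_j\pi_j(\mathbb E_j\psi^4)^{1/2}(\mathbb EW^{2p})^{1/2}\le V_\psi C^pp!.$$

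Apply Bernstein's inequality and take a union bound over a $1/4$-net of the sphere with at most $9^d$ points. ∎
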